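\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calq}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The gradient flow limit of mean-field variational inference]{On the Gradient Flow Limit of Mean-Field Variational Inference: Optimal Rate and Sharp Growth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field variational inference (MFVI) can be carried out by taking a Wasserstein proximal step of size $h$ in one marginal at a time. We estimate the distance between this scheme and the gradient flow on product measures. For a $\lambda$-convex potential $V$ with $\lambda>0$, the error is $O(h)$ uniformly over all time, under a growth bound on $V$ and moment and Fisher information bounds on the initial law. This order is optimal, and $V$ need not be differentiable. On bounded time intervals the same order holds for nonconvex, semiconvex potentials of polynomial growth. We also find the exact growth threshold for convergence. For initial laws with Gaussian tails at the scale of the target, the scheme converges uniformly in time if $\limsup_{|x|\to\infty}|x|^{-2}\log V(x)<\lambda/2$. It can fail to converge to the flow when equality holds, even for smooth $V$.
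\end{abstract}

\maketitle

\section{Introduction}

In a Bayesian model with data $\pmb{x}$ and latent variable $\theta\in\R^n$, the posterior density is proportional to $e^{-V}$, where $V(\theta)=-\log\mathsf{P}(\pmb{x},\theta)$. The posterior is also the minimizer of
\[
J(\nu)=\int V\,d\nu-H(\nu),
\]
where $H$ is the differential entropy. This description does not involve the normalizing constant, which is usually out of reach. Variational inference \cite{blei} minimizes $J$ over a tractable family. In \emph{mean-field variational inference (MFVI)} the family is the set $\calq$ of product measures.

A natural algorithm visits the marginals in turn and moves each by one Jordan--Kinderlehrer--Otto (JKO) step \cite{jko} of size $h$, with the others frozen. The main theorem of Ghosh, Lu, Nowicki and Zhang \cite[Theorem 1]{glnz} concerns this scheme when $V$ is $\lambda$-convex with $\lambda>0$. It asserts that, as $h\downarrow0$, the iterates converge weakly at each fixed time to a gradient flow on $\calq$. It gives no rate and, as noted in \cite{ycy}, does not say whether the discretization error accumulates over time.

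The difficulty is that the marginals in one sweep are updated against different potentials. If $\nabla V$ is Lipschitz, the resulting error is bounded by the distance travelled during the sweep. For a general convex $V$ no such bound is available. Indeed, Euclidean coordinate methods can stall on a nondifferentiable convex function. We show that the entropy prevents this, with no loss in the order of accuracy, as long as $V$ does not grow too fast. Growth is measured by
\[
c(V):=\limsup_{|x|\to\infty}\frac{\log(1+|V(x)|)}{|x|^2}.
\]

\textbf{Contributions:} The marginals may have any dimensions, and $V$ is never assumed differentiable. The conditions on the initial law are listed in Assumption \ref{asm}.
\begin{itemize}
\item Theorem \ref{thm:main} bounds the $W_2$ distance between the scheme and the flow by $Ch$ when the initial Fisher information is finite. This order is optimal. When only the initial entropy is finite, the bound is $Ch^{1/2}$. For $\lambda>0$ both bounds hold uniformly over $t\ge0$, provided $c(V)<\lambda/8$. This covers quantile regression, hinge losses, fused lasso penalties and Poisson regression, each with a Gaussian prior.
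\item On bounded time intervals the same orders hold for every $\lambda\in\R$ if $V$ grows polynomially. In particular the posterior need not be log-concave.
\item For $\lambda>0$, uniform convergence at a polynomial rate persists throughout the range $c(V)<\lambda/2$. Theorem \ref{thm:counter} shows that convergence to the flow can fail at $c(V)=\lambda/2$. Thus $\lambda$-convexity, the only hypothesis on $V$ in \cite[Theorem 1]{glnz}, is not sufficient; see Remark \ref{rem:source}.
\item Corollary \ref{cor:pde} gives rates for the densities in $L^1$ and shows that the limit solves the coupled Fokker--Planck system.
\end{itemize}
We do not determine the best exponent in the range $\lambda/8\le c(V)<\lambda/2$, and we do not track the dependence of the constants on the dimension.

\textbf{Prior Work:} For the \emph{joint} JKO scheme, which optimizes all marginals at once, first-order error bounds follow from the theory of Ambrosio, Gigli and Savar\'e \cite[Ch.~4]{ags}. That theory extends the Hilbert space estimates of Nochetto, Savar\'e and Verdi \cite{nsv}, and our comparison of the scheme with the flow is a perturbed form of their argument. For Lipschitz $\nabla V$, Lacker \cite{lacker} identifies the limit of the joint scheme with a McKean--Vlasov diffusion.

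Yao, Chen and Yang \cite{ycy} study the coordinate scheme at fixed $h$ and prove rates of convergence to the minimizer, again for Lipschitz $\nabla V$. Arnese and Lacker \cite{al} prove convergence of exact coordinate minimization for convex $V$ of polynomial growth, with rates when $\nabla V$ is Lipschitz. The recent particle estimates of \cite{nv} assume a bounded Hessian. Vanishing-step limits of related splitting schemes are obtained by compactness in \cite{cl,mrs}. We know of no earlier rate in $h$ for the coordinate scheme. The condition $c(V)<\lambda/2$ appears as a hypothesis in the work of Lacker, Mukherjee and Yeung \cite{lmy} on the static problem.

Our main tool is Lemma \ref{lem:step}. It bounds a weighted total variation distance between successive JKO iterates by the slack in the energy inequality. Its proof combines the optimality condition with the Monge--Amp\`ere equation, as is done for the discrete Harnack inequalities of Lee \cite{lee} and Coudreuse \cite{cou}. Our moment estimate applies the flow interchange idea of \cite{mms} to several independent copies of a marginal.

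\textbf{Organization:} Sec.~\ref{sec:background} collects the known results that we use. Sec.~\ref{sec:form} defines the scheme and states the assumptions. Sec.~\ref{sec:gf} contains the convergence theorem and the counterexamples, and Sec.~\ref{sec:pde} treats the densities. Two lemmas are proved in the Appendix.

\section{Gradient Flows and Optimal Transport}\label{sec:background}

From now on the data are fixed and $x$ denotes the latent variable. We write $\calp_2(\R^m)$ for the probability measures with finite second moment and $W_2$ for the quadratic Wasserstein distance. A measure is identified with its density when it has one. We set $H(\rho)=-\int\rho\log\rho$, and $H=-\infty$ in the absence of a density. Comparison with a Gaussian gives $H(\rho)\le\epsilon\int|x|^2d\rho+C_\epsilon$ for every $\epsilon>0$. The Fisher information is $I(\rho)=4\int|\nabla\sqrt\rho|^2$. A function $\Psi$ is $\lambda$-convex, for $\lambda\in\R$, if $\Psi-\frac\lambda2|\cdot|^2$ is convex.

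We use three facts about the entropy.

(F1) Let $\rho,\sigma\in\calp_2(\R^m)$ have finite entropy and let $X\sim\rho$. The optimal coupling is $(X,S(X))$, where $S=\nabla\varphi$ with $\varphi$ convex, and $\rho$ is concentrated on the interior of $\{\varphi<\infty\}$. The Alexandrov derivative $DS$ satisfies $\rho=(\sigma\circ S)\det DS$, $\rho$-a.e. Moreover, for $s\in[0,1]$,
\[
H\big(\law((1-s)X+sS(X))\big)=H(\rho)+\E\log\det\big((1-s)\mathrm{Id}+sDS(X)\big).
\]
See \cite[Theorem 4.4]{mccann}.

(F2) Suppose that $(X,Z)$ is an optimal coupling, or that $(Y,X)$ and $(Y,Z)$ are both optimal. Then, by \cite[Proposition 9.3.9]{ags},
\[
H\big(\law((1-s)X+sZ)\big)\ge(1-s)H(\law X)+sH(\law Z).
\]

(F3) If $H(\rho)$ and $I(\rho)$ are finite, then $H(\sigma)-H(\rho)\le\sqrt{I(\rho)}\,W_2(\rho,\sigma)$. This is the HWI inequality; see \cite{ov} and \cite[Sec.~10.4]{ags}.

The gradient flow is provided by the following result.

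\medskip\noindent
{\bf Theorem} \cite[Theorems 2.4.14, 4.0.4 and 4.1.2]{ags}.
\emph{Let $F$ be a proper lower semicontinuous functional on a complete metric space $(\mathcal X,\mathsf d)$, bounded below on bounded sets. Suppose that, for all $v,v_0,v_1$ in its domain, some curve joins $v_0$ to $v_1$ along which $F+\mathsf d^2(\cdot,v)/(2h)$ is $(\lambda+1/h)$-convex whenever $1+\lambda h>0$. Then each such functional has a unique minimizer. For $u_0$ in the domain, the result of $k$ successive minimizations with step $t/k$ converges to a point $u(t)$ as $k\to\infty$. The curve $u$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, and $F(u(t))\le F(u_0)$. It is the unique such curve from $u_0$ for which}
\begin{equation}\label{eq:evi}
\tfrac12\tfrac{d}{dt}\mathsf d^2(u(t),v)+\tfrac\lambda2\mathsf d^2(u(t),v)\le F(v)-F(u(t))
\end{equation}
\emph{for every $v$ in the domain and a.e.\ $t$. If $\lambda>0$, the flow is a contraction and $u(t)$ converges to the unique minimizer of $F$.}

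\section{MFVI Formulation}\label{sec:form}

Write $\R^n=\R^{n_1}\times\dots\times\R^{n_d}$. Let $\calq$ consist of the measures $\nu=\nu_1\otimes\dots\otimes\nu_d$ with $\nu_i\in\calp_2(\R^{n_i})$. This is a closed subset of $\calp_2(\R^n)$, on which $W_2^2(\mu,\nu)=\sum_iW_2^2(\mu_i,\nu_i)$. Throughout, $V:\R^n\to\R$ is finite and $\lambda$-convex.

Generalized geodesics built block by block stay in $\calq$, and $J$ is $\lambda$-convex along them \cite[Sec.~9.2--9.3]{ags}. So the theorem above applies to $J$ on $\calq$. For $J(\nu^0)<\infty$ we call the resulting curve $\nu(t)$ the \emph{MFVI gradient flow} from $\nu^0$. It is the limit of the joint scheme.

For a proper, lower semicontinuous, $\lambda$-convex $\Psi$ on $\R^m$, and $1+\lambda h>0$, put
\[
F_\Psi(\rho)=\int\Psi\,d\rho-H(\rho),\qquad
\Prox_{h\Psi}(\sigma)=\arg\min_{\rho\in\calp_2(\R^m)}\Big\{F_\Psi(\rho)+\frac{W_2^2(\rho,\sigma)}{2h}\Big\}.
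\]
Let $\Psi_i(x_i;\nu_{-i})=\int V(x)\prod_{j\ne i}\nu_j(dx_j)$. This function is $\lambda$-convex, lower semicontinuous by Fatou's lemma, and proper if $J(\nu)<\infty$. The coordinate scheme of \cite{glnz} is
\begin{equation}\label{eq:scheme}
\nu_i^k=\Prox_{h\Psi_i^k}(\nu_i^{k-1}),\qquad
\Psi_i^k=\Psi_i\Big(\cdot\,;\bigotimes_{j<i}\nu_j^k\otimes\bigotimes_{j>i}\nu_j^{k-1}\Big),
\end{equation}
for $i=1,\dots,d$ and $k\ge1$. Each update decreases $J$, so the scheme is well defined when $J(\nu^0)<\infty$. We set $\nu_h(t)=\nu^k$ for $t\in[kh,(k+1)h)$.

\begin{asm}\label{asm}
The initial law $\nu^0\in\calq$ has finite entropy, and one of the following holds.
\begin{itemize}
\item[(A)] $\lambda>0$, and $\int e^{a|x|^2}d\nu^0<\infty$ for some $a$ with $c(V)<a<\lambda/2$.
\item[(B1)] $\lambda>0$, and $\int e^{a|x|^2}d\nu^0<\infty$ for some $a$ with $4c(V)<a<\lambda/2$.
\item[(B2)] $\lambda\in\R$, and for some $\alpha\ge1$ we have $|\nabla V(x)|\le C(1+|x|)^\alpha$ a.e.\ and $\int|x|^{4\alpha}d\nu^0<\infty$.
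\item[(B3)] $\lambda\in\R$, and $V=V_0+V_1$, where $\nabla V_0$ and $V_1$ are Lipschitz.
\end{itemize}
\end{asm}

We write (B) for any one of (B1)--(B3). The Gaussian moments in (A) and (B1) are finite if $\nu^0$ is compactly supported or $\lambda$-strongly log-concave.

The time horizon is $T=\infty$ if $\lambda>0$, and an arbitrary finite $T$ otherwise. Indices $k$ are restricted to $kh\le T+1$, and $0<h\le h_0\le1$. The constants $C$ and $h_0$ may depend on $V$, $\nu^0$, the dimensions, the chosen exponents and a finite $T$. They never depend on $h$, $k$ or $t$.

To treat the cases together, we fix a radial weight $w\ge1$ on each block and an exponent $p>1$.
\begin{itemize}
\item Under (A), take any $p>1$ with $p\,c(V)<a$. Under (B1), take $p=4$. In both cases $w(x)=e^{b|x|^2}$ with $c(V)<b<a/p$.
\item Under (B2), take $w(x)=(1+|x|)^\alpha$ and $p=4$.
\item Under (B3), take $w(x)=1+|x|$ and $p=2$.
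\end{itemize}
A convex function satisfies $|\nabla V(x)|\le2\sup_{|y-x|\le1}|V(y)|$. Hence in all cases
\begin{equation}\label{eq:growth}
|V(x)|\le C\prod_iw(x_i)^p,\qquad|\nabla V(x)|\le C\prod_iw(x_i)\quad\text{a.e.}
\end{equation}
Call $\mu\in\calq$ \emph{admissible} if it has finite entropy and $\int w^pd\mu_i<\infty$ for all $i$. Then $\nu^0$ is admissible, and in particular $J(\nu^0)<\infty$.

\section{MFVI: Gradient Flow Representation}\label{sec:gf}

The analysis is expressed through three quantities:
\[
W_k=W_2(\nu^k,\nu^{k-1}),\qquad\delta_k=J(\nu^{k-1})-J(\nu^k),\qquad
D_k=\delta_k-\Big(\frac1h+\frac\lambda2\Big)W_k^2.
\]
The last is the slack in the energy inequality. We show that it controls the error caused by splitting, and then that $\sum_kD_k=O(h)$.

The first lemma gives a priori bounds. It is proved in Sec.~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{asm}, for all $i$, $k$ and $t<T$,
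\[
|J(\nu^k)|\le C,\qquad\sum_kW_k^2\le Ch,\qquad\int w^pd\nu_i^k\le C,\qquad\int w^pd\nu_i(t)\le C.
\]
In particular $\nu^k$ and $\nu(t)$ are admissible.
\end{lemma}

The second concerns a single JKO step. It is proved in Sec.~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $\Psi:\R^m\to\R$ be finite and $\lambda$-convex, let $1+\lambda h>0$, and let $F_\Psi(\sigma)<\infty$. Put $\rho=\Prox_{h\Psi}(\sigma)$, and let $S$ be the optimal map from $\rho$ to $\sigma$. Let $X\sim\rho$, $Y=S(X)$, and
\[
B=\E\big[\tr DS(X)-m-\log\det DS(X)\big]\ge0.
\]
\begin{itemize}
\item[(a)] We have $\rho=e^{u-\Psi}$, where $\frac12|x|^2+hu(x)$ is a finite convex function on $\R^m$ with gradient $S$.
\item[(b)] We have $B\le F_\Psi(\sigma)-F_\Psi(\rho)-(\frac1h+\frac\lambda2)W_2^2(\rho,\sigma)$.
\item[(c)] For every nonnegative $g\in L^2(\sigma)$,
\[
\int g\,(\sigma-\rho)_+\,dx\le\sqrt{2mB}\,\|g\|_{L^2(\sigma)}+\E\big[g(Y)\min\{1,|\Psi(Y)-\Psi(X)|\}\big].
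\]
\end{itemize}
\end{lemma}

\subsection{The Splitting Error on Product Wasserstein Space}

Let Assumption \ref{asm} hold. By \eqref{eq:growth} and Lemma \ref{lem:moments}, both $\Psi=\Psi_i^k$ and $\Psi=\Psi_i(\cdot;\nu^k_{-i})$ are finite. By Fubini's theorem their gradients are obtained a.e.\ by integrating $\nabla_iV$. Since $w$ is radially nondecreasing,
\begin{equation}\label{eq:psi}
|\Psi|\le Cw^p,\qquad|\nabla\Psi|\le Cw,\qquad|\Psi(y)-\Psi(x)|\le C(w(x)+w(y))|y-x|.
\end{equation}

Let $B_i^k$ be the quantity $B$ of Lemma \ref{lem:step} for the update of block $i$ in sweep $k$. During that update $J$ and $F_{\Psi_i^k}$ decrease by the same amount. Summing part (b) over $i$ gives
\begin{equation}\label{eq:BD}
0\le\sum_iB_i^k\le D_k.
\end{equation}
Define the splitting error $e^k=(e_1^k,\dots,e_d^k)$ by
\[
e_i^k(x_i)=\nabla\Psi_i^k(x_i)-\nabla\Psi_i(x_i;\nu^k_{-i}),\qquad\varepsilon_k=\|e^k\|_{L^2(\nu^k)}.
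\]

\begin{lemma}\label{lem:split}
Under (B), there is a constant $A>0$ such that $\varepsilon_k^2\le A(D_k+W_k^2)$. Under (A), we have $|e_i^k|\le C(h+\delta_k)^{2\beta}w$ with $\beta=\frac14(1-\frac1p)$.
\end{lemma}

\begin{proof}
Let $\rho_j^k$ be the density of $\nu_j^k$. Replace the factors $\nu_j^{k-1}$, $j>i$, by $\nu_j^k$ one at a time. By \eqref{eq:growth} and Lemma \ref{lem:moments},
\begin{equation}\label{eq:tele}
|e_i^k(x_i)|\le Cw(x_i)\sum_{j>i}\int w\,|\rho_j^k-\rho_j^{k-1}|.
\end{equation}
Fix $j$ and use the notation of Lemma \ref{lem:step} with $\rho=\rho_j^k$ and $\sigma=\rho_j^{k-1}$.

Assume (B1) or (B2). We have
\[
\int w|\rho-\sigma|=2\int w(\sigma-\rho)_++\E[w(X)-w(Y)].
\]
Apply Lemma \ref{lem:step}(c) with $g=w$, together with \eqref{eq:psi} and the bound $|\nabla w|\le Cw^2$. This gives
\[
\int w|\rho-\sigma|\le C\sqrt{B_j^k}+C\,\E\big[(w(X)+w(Y))^2|X-Y|\big]\le C\big(\sqrt{D_k}+W_k\big).
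\]
The last step uses \eqref{eq:BD}, the Cauchy--Schwarz inequality and $p=4$. Now insert this into \eqref{eq:tele}.

Assume (B3). Treating $V_0$ and $V_1$ separately gives
\[
|e_i^k|\le CW_k+C\sum_j\|\rho_j^k-\rho_j^{k-1}\|_{L^1}.
\]
Lemma \ref{lem:step}(c) with $g=1$, and \eqref{eq:psi}, bound each term of the sum by $C(\sqrt{D_k}+W_k)$.

Assume (A). Take $g=1$ and use $\min\{1,z\}\le\sqrt z$. Then
\[
\|\rho-\sigma\|_{L^1}\le C\sqrt{D_k}+C\,\E\big[(w(X)+w(Y))^{1/2}|X-Y|^{1/2}\big]\le C\big(\sqrt{D_k}+\sqrt{W_k}\big).
\]
Here $D_k\le\delta_k$ and $W_k\le\sqrt{h\delta_k}\le h+\delta_k$. H\"older's inequality gives
\[
\int w|\rho-\sigma|\le C\|\rho-\sigma\|_{L^1}^{1-1/p}\le C(h+\delta_k)^{2\beta},
\]
and \eqref{eq:tele} finishes the proof.
\end{proof}

Up to the error $e^k$, a sweep satisfies the variational inequality of a joint step.

\begin{lemma}\label{lem:vi}
Let $k\ge1$ and let $\mu$ be admissible. Let the triples $(X_i,Y_i,Z_i)$, $i=1,\dots,d$, be independent, with $X_i\sim\nu_i^k$, $Y_i\sim\nu_i^{k-1}$, $Z_i\sim\mu_i$ and $(X_i,Y_i)$ optimal. Suppose that all the pairs $(Y_i,Z_i)$ are optimal, or that all the pairs $(X_i,Z_i)$ are. Then
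\begin{equation}\label{eq:vi}
J(\nu^k)-J(\mu)+\frac\lambda2\E|Z-X|^2\le\E\Big[\Big(\frac{X-Y}h+e^k(X)\Big)\cdot(Z-X)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality $w(X_i)|Z_i-X_i|$ is integrable. With \eqref{eq:growth} and \eqref{eq:psi}, this makes all the expectations below finite.

Use the law of $X_i^s=(1-s)X_i+sZ_i$ as a competitor in \eqref{eq:scheme}. By (F2),
\[
0\le\E[\Psi_i^k(X_i^s)-\Psi_i^k(X_i)]+s\big(H(\nu_i^k)-H(\mu_i)\big)+\frac{\E|X_i^s-Y_i|^2-\E|X_i-Y_i|^2}{2h}.
\]
Divide by $s$ and let $s\downarrow0$. The difference quotients of the convex part of $\Psi_i^k$ are monotone, and $\Psi_i^k$ is a.s.\ differentiable at $X_i$. Hence
\[
H(\mu_i)-H(\nu_i^k)\le\E\Big[\Big(\nabla\Psi_i^k(X_i)+\frac{X_i-Y_i}h\Big)\cdot(Z_i-X_i)\Big].
\]
By independence and $\lambda$-convexity,
\begin{align*}
\sum_i\E\big[\nabla\Psi_i(X_i;\nu_{-i}^k)\cdot(Z_i-X_i)\big]&=\E[\nabla V(X)\cdot(Z-X)]\\
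&\le\E\big[V(Z)-V(X)-\tfrac\lambda2|Z-X|^2\big].
\end{align*}
Summing the previous inequality over $i$ now gives \eqref{eq:vi}.
\end{proof}

\begin{lemma}\label{lem:second}
Under (B), if $I(\nu^0)<\infty$, then $\sum_kD_k\le Ch$ and $\sup_kW_k\le Ch$.
\end{lemma}

\begin{proof}
For $k\ge2$, apply Lemma \ref{lem:vi} to sweep $k-1$, with $\mu=\nu^k$ and the pairs $(X_i,Z_i)$ optimal. This gives
\begin{equation}\label{eq:slope}
\delta_k+\tfrac\lambda2W_k^2\le(W_{k-1}/h+\varepsilon_{k-1})W_k.
\end{equation}
Put $\Lambda=\sqrt{I(\nu^0)}+\|\nabla V\|_{L^2(\nu^0)}$, which is finite by \eqref{eq:growth}. By (F3) and the $\lambda$-convexity of $V$, \eqref{eq:slope} also holds for $k=1$ if we set $W_0=h\Lambda$ and $\varepsilon_0=0$. Therefore, for $k\ge1$,
\[
D_k\le\frac{W_{k-1}^2-W_k^2}{2h}+\varepsilon_{k-1}W_k+|\lambda|W_k^2.
\]
For $k\ge2$, Lemma \ref{lem:split} gives
\[
\varepsilon_{k-1}W_k\le\tfrac12(D_{k-1}+W_{k-1}^2)+\tfrac A2W_k^2.
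\]
Sum over $k\le K$ and move the terms $\frac12D_{k-1}$ to the left. Since $D_K\ge0$,
\[
\frac12\sum_{k=1}^KD_k+\frac{W_K^2}{2h}\le\frac{h\Lambda^2}2+\Big(\frac{1+A}2+|\lambda|\Big)\sum_{k=1}^KW_k^2.
\]
The right side is at most $Ch$ by Lemma \ref{lem:moments}.
\end{proof}

\subsection{Rate of Convergence to the Gradient Flow}

\begin{theorem}\label{thm:main}
Let $V:\R^n\to\R$ be $\lambda$-convex and let Assumption \ref{asm} hold. Take $T=\infty$ if $\lambda>0$, and any finite $T$ otherwise. Then the scheme \eqref{eq:scheme} and the MFVI gradient flow from $\nu^0$ satisfy
\[
\sup_{0\le t<T}W_2(\nu_h(t),\nu(t))\le Ch^\beta,\qquad0<h\le h_0,
\]
in each of the following cases:
\begin{itemize}
\item[(i)] under (A), with any $\beta\in\big(0,\frac14(1-c(V)/a)\big)$;
\item[(ii)] under (B), with $\beta=\frac12$;
\item[(iii)] under (B) and $I(\nu^0)<\infty$, with $\beta=1$.
\end{itemize}
\end{theorem}

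\begin{proof}
For $t\in[(k-1)h,kh]$ put $\ell=t/h-(k-1)$ and
\begin{align*}
q(t)&=(1-\ell)W_2^2(\nu(t),\nu^{k-1})+\ell\,W_2^2(\nu(t),\nu^k),\\
y(t)&=q(t)-\ell(1-\ell)W_k^2.
\end{align*}
The function $y$ is continuous, locally Lipschitz for $t>0$, and zero at $t=0$. The triangle inequality shows that $y\ge0$ and that
\begin{equation}\label{eq:ytoW}
W_2(\nu(t),\nu^{k-1})\le\sqrt{q(t)}+W_k\le\sqrt{y(t)}+2W_k.
\end{equation}

Apply Lemma \ref{lem:vi} with $\mu=\nu(t)$ and the pairs $(Y_i,Z_i)$ optimal. Write $r^2=\E|Z-X|^2$ and $\mathcal R=\E[e^k(X)\cdot(Z-X)]$. We have $r\ge W_2(\nu(t),\nu^k)$ and
\[
2(X-Y)\cdot(Z-X)=|Z-Y|^2-|X-Y|^2-|Z-X|^2.
\]
Hence
\[
\frac{W_2^2(\nu(t),\nu^k)-W_2^2(\nu(t),\nu^{k-1})}h\le2J(\nu(t))-2J(\nu^k)-\frac{W_k^2}h-\lambda r^2+2\mathcal R.
\]
Add \eqref{eq:evi} for $v=\nu^{k-1}$ and $v=\nu^k$, with weights $2(1-\ell)$ and $2\ell$. The terms $J(\nu(t))$ cancel, and for a.e.\ $t$
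\[
q'\le2(1-\ell)\delta_k-\frac{W_k^2}h-\lambda(q+r^2)+2\mathcal R.
\]
Since $y'=q'-(1-2\ell)W_k^2/h$, it follows that
\begin{equation}\label{eq:ode}
y'\le2D_k+|\lambda|W_k^2-\lambda(q+r^2)+2\mathcal R.
\end{equation}

\emph{Cases (ii) and (iii).} Here $\mathcal R\le\varepsilon_kr$. If $\lambda>0$, then $2\mathcal R-\lambda r^2\le\varepsilon_k^2/\lambda$, so Lemma \ref{lem:split} gives $y'\le C(D_k+W_k^2)$. If $\lambda\le0$, we use $q\le y+W_k^2$ and
\[
r\le W_2(\nu(t),\nu^{k-1})+W_k\le\sqrt y+3W_k
\]
to obtain $y'\le Cy+C(D_k+W_k^2)$. In both situations,
\[
\sup_{t<T}y(t)\le Ch\sum_k(D_k+W_k^2).
\]
Lemma \ref{lem:moments} gives $\sum_kD_k\le\sum_k\delta_k\le C$ and $\sum_kW_k^2\le Ch$. So \eqref{eq:ytoW} proves (ii). If $I(\nu^0)<\infty$, Lemma \ref{lem:second} gives $y\le Ch^2$ and $W_k\le Ch$, which proves (iii).

\emph{Case (i).} Choose $p$ so that $\beta=\frac14(1-\frac1p)$. Then $p>1$ and $p\,c(V)<a$, as required. By Lemma \ref{lem:moments}, $w(X_i)$ is bounded in $L^p$ and $Z_i-X_i$ is bounded in $L^{p/(p-1)}$. So Lemma \ref{lem:split} gives $\mathcal R\le C(h+\delta_k)^{2\beta}$.

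Also $2D_k+\lambda W_k^2\le2\delta_k$, and $\delta_k\le C$. Let $\delta(t)=\delta_k$ on the $k$-th interval. Since $q\ge y$, \eqref{eq:ode} becomes
\[
y'\le-\lambda y+C(h+\delta(t))^{2\beta}.
\]
We have $\int_0^\infty\delta(t)\,dt=h\sum_k\delta_k\le Ch$. By H\"older's inequality,
\[
y(t)\le C\Big(\int_0^te^{-\lambda(t-s)}(h+\delta(s))\,ds\Big)^{2\beta}\le Ch^{2\beta}.
\]
Now use \eqref{eq:ytoW} and $W_k\le Ch^{1/2}$.
\end{proof}

\begin{remark}
The order in (iii) cannot be improved, even at grid times. Take $V=|x|^2/2$ and $\nu^0=N(z,\mathrm{Id})$ with $z\ne0$. Then $\nu^k=N((1+h)^{-k}z,\mathrm{Id})$ and $\nu(t)=N(e^{-t}z,\mathrm{Id})$. For $h=1/k$, the error at $t=1$ is $|z|h/(2e)+O(h^2)$.
\end{remark}

\subsection{Sharpness of the Growth Condition}

Fix $\lambda>0$, and consider initial laws with finite entropy and $\int e^{a|x|^2}d\nu^0<\infty$ for all $a<\lambda/2$. For these laws Theorem \ref{thm:main}(i) applies whenever $c(V)<\lambda/2$. We now show that the endpoint cannot be included. By scaling it is enough to take $\lambda=1$.

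\begin{theorem}\label{thm:counter}
Let $n=d=2$ and $\mathcal K=\{\nu\in\calq:\nu_2((0,\infty))=0\}$.
\begin{itemize}
\item[(a)] There are a $1$-convex $V\in C^\infty(\R^2)$ with $c(V)=\frac12$, and a law $\nu^0\in\mathcal K$ with $J(\nu^0)<\infty$ and density at most $Ce^{-|x|^2/2}$, such that $\nu^k=\nu^0$ for all $h$ and $k$.
\item[(b)] There is a $1$-convex $V\in C^\infty(\R^2)$ such that $\nu^k\in\mathcal K$ for all $h$ and $k$, whenever $\nu^0\in\mathcal K$ and $J(\nu^0)<\infty$. This includes initial densities that are smooth and compactly supported.
\end{itemize}
In both cases $\inf_{h>0}W_2(\nu_h(t),\nu(t))>0$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
\emph{The potentials.} Let $\chi(t)=\int_0^te^{-1/s}ds$ for $t>0$, and $\chi(t)=0$ for $t\le0$. This function is smooth, convex and nondecreasing, and $0<\chi(t)\le t$ for $t>0$. Put $\kappa_j=\frac12+\frac1j$ in case (a), and $\kappa_j=j$ in case (b). Starting from $R_1=4$, define
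\[
s_j=e^{\kappa_jR_j^2},\qquad R_j=\max\Big\{R_{j-1}+1,\ j\sum_{l<j}l\,s_l\Big\},
\]
and
\[
f(x_1,x_2)=\sum_{j\ge1}s_j\,\chi\big(j(x_1-R_j)+x_2\big),\qquad V(x)=\tfrac12|x|^2+f(x).
\]
The $j$-th term vanishes unless $R_j^2<(1+j^{-2})|x|^2$, and $R_j\ge j$. So the sum is locally finite, and $V$ is smooth and $1$-convex. In case (a) the same observation gives, for every $j_0$,
\[
V(x)\le C_{j_0}(1+|x|^2)+C|x|^3\exp\big(\kappa_{j_0}(1+j_0^{-2})|x|^2\big).
\]
Since also $V(R_j,1)\ge s_j\chi(1)$, we get $c(V)=\frac12$.

\emph{A divergent integral.} Take $M=\frac12$ in case (a), and any $M>0$ in case (b). We claim that
\begin{equation}\label{eq:div}
\int_\R f(x_1,x_2)\,e^{-Mx_1^2-f(x_1,0)}\,dx_1=\infty\qquad\text{for every }x_2>0.
\end{equation}
For large $j$ the intervals $[R_j-x_2/(2j),R_j]$ are disjoint and lie in $[0,\infty)$. On the $j$-th interval,
\[
f(x_1,x_2)\ge s_j\chi(x_2/2),\qquad f(x_1,0)\le R_j\sum_{l<j}l\,s_l\le R_j^2/j.
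\]
That interval therefore contributes at least $\frac{x_2}{2j}\chi(x_2/2)\,e^{(\kappa_j-M-1/j)R_j^2}$. The exponent is nonnegative for large $j$, which proves \eqref{eq:div}.

If $\nu\in\mathcal K$, then monotonicity of $f$ in $x_2$ gives
\begin{equation}\label{eq:psi1}
\Psi_1(x_1;\nu_2)=\tfrac12x_1^2+g(x_1)+\text{const},\qquad0\le g(x_1)\le f(x_1,0).
\end{equation}

\emph{Case (a).} Let $\gamma$ be the standard Gaussian measure on $\R^2$. Then
\[
J(\nu)+\log2\pi=\mathrm{KL}(\nu\|\gamma)+\int f\,d\nu.
\]
The right side is weakly lower semicontinuous, and its sublevel sets are weakly compact subsets of $\calp_2(\R^2)$. The product structure and the support condition pass to weak limits. So $J$ has a minimizer $\nu^0$ on $\mathcal K$, and $J(\nu^0)<\infty$.

The first marginal minimizes $F_{\Psi_1(\cdot;\nu_2^0)}$, so it is proportional to $e^{-\Psi_1(\cdot;\nu_2^0)}$. By \eqref{eq:psi1} its density is at least $(2\pi)^{-1/2}e^{-x_1^2/2-f(x_1,0)}$. By \eqref{eq:div}, $\Psi_2(x_2;\nu_1^0)=\infty$ for all $x_2>0$. Hence $\nu_2^0$ minimizes $F_{\Psi_2(\cdot;\nu_1^0)}$ over the whole of $\calp_2(\R)$, and it is proportional to $e^{-\Psi_2(\cdot;\nu_1^0)}$. Both marginals are therefore fixed by \eqref{eq:scheme}. The bound on the density follows from $f\ge0$.

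\emph{Case (b).} Suppose $\nu^{k-1}\in\mathcal K$. By \eqref{eq:psi1}, $\Psi_1^k$ is finite, so Lemma \ref{lem:step}(a) applies. A convex function has an affine minorant, so $u(x_1)\ge-M(1+x_1^2)$ for some $M>0$ depending on $h$ and $k$. The density of $\nu_1^k$ is thus at least a positive multiple of $e^{-Mx_1^2-f(x_1,0)}$. By \eqref{eq:div}, $\Psi_2^k=\infty$ on $(0,\infty)$. Hence $\nu^k\in\mathcal K$.

\emph{The flow leaves $\mathcal K$.} On $\mathcal K$ we have $\mathrm{KL}(\nu\|\gamma)\ge\log2$. On the other hand $f$ vanishes on $[-2,2]^2$, and $\gamma([-2,2]^2)\ge\frac9{16}$ by Chebyshev's inequality. Conditioning $\gamma$ on this square gives a product measure with $J+\log2\pi\le\log\frac{16}9<\log2$. So the minimizer $\nu^*$ of $J$ on $\calq$ lies outside the closed set $\mathcal K$. The flow converges to $\nu^*$, whereas $\nu_h(t)\in\mathcal K$ for all $h$ and $t$.
\end{proof}

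\begin{remark}\label{rem:source}
In \cite{glnz} a gradient flow is described through the restrictions of $J$ to single marginals, and the limit is identified by a contraction property \cite[Proposition 3]{glnz}. In example (a), the constant curves at $\nu^0$ and at $\nu^*$ are both stationary for each marginal separately. So that marginalwise notion is not contractive in general. For the contractive flow \eqref{eq:evi}, Theorem \ref{thm:counter} shows that the conclusion of \cite[Theorem 1]{glnz} requires an additional hypothesis.
\end{remark}

\section{MFVI: As Quasilinear PDE}\label{sec:pde}

Theorem \ref{thm:main} also yields strong convergence of the densities $\rho_h(t)$ of $\nu_h(t)$ to the density $\rho(t)=\prod_i\rho_i(t)$ of the flow. This allows passage to the limit in the drift, although $\nabla V$ may be discontinuous.

\begin{cor}\label{cor:pde}
In each case of Theorem \ref{thm:main}, and for every finite $T'\le T$,
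\[
\int_0^{T'}\|\rho_h(t)-\rho(t)\|_{L^1}\,dt\le C_{T'}h^{\beta/2}.
\]
In case (iii), moreover, $\sup_{t<T}\|\rho_h(t)-\rho(t)\|_{L^1}\le Ch^{1/2}$. In all cases the marginals solve, in the sense of distributions,
\begin{equation}\label{eq:pde}
\partial_t\rho_i=\dv\big(\rho_i\nabla\Psi_i(\cdot;\rho_{-i})\big)+\Delta\rho_i,\qquad i=1,\dots,d.
\end{equation}
\end{cor}

\begin{proof}
Let $S_i^k$ be the optimal map from $\nu_i^k$ to $\nu_i^{k-1}$. Lemma \ref{lem:step}(a) gives
\begin{equation}\label{eq:el}
\nabla\rho_i^k=\rho_i^k\big((S_i^k-\mathrm{id})/h-\nabla\Psi_i^k\big),
\end{equation}
so $\|\nabla\rho_i^k\|_{L^1}\le W_k/h+C$. By Lemma \ref{lem:moments} and the Cauchy--Schwarz inequality, $\int_h^{T'+h}\|\nabla\rho_{h,i}(t)\|_{L^1}dt\le C_{T'}$. By lower semicontinuity and Fatou's lemma, the $BV$ seminorm of $\rho_i(t)$ also has integral at most $C_{T'}$ over $(0,T')$.

For probability densities $f$ and $g$, mollification at scale $\eta$ gives
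\[
\|f-g\|_{L^1}\le C\eta\big(|f|_{BV}+|g|_{BV}\big)+C\eta^{-1}W_2(f,g).
\]
Apply this to each marginal with $\eta=h^{\beta/2}$. The interval $[0,h)$ contributes at most $2h$, so the first estimate follows. Since $W_k\le Ch^\beta$, it also holds with $\rho_h(t+h)$ in place of $\rho_h(t)$. In case (iii) we have $W_k\le Ch$ and $\|\nabla\rho_i^0\|_{L^1}\le\sqrt{I(\nu^0)}$. The $BV$ bounds are then uniform in time, which gives the second estimate.

For $\xi\in C_c^\infty(\R^{n_i})$, Taylor's formula and \eqref{eq:el} give
\[
\int\xi\,d(\nu_i^k-\nu_i^{k-1})=h\int(\Delta\xi-\nabla\xi\cdot\nabla_iV)\prod_{j\le i}d\nu_j^k\prod_{j>i}d\nu_j^{k-1}+O(W_k^2).
\]
Sum over $k$. The remainders total $O(h)$. The mixed product densities, viewed as step functions of time, converge to $\rho$ in $L^1((0,T')\times\R^n)$. By \eqref{eq:growth} and Lemma \ref{lem:moments}, $\nabla V$ is bounded in $L^p$ of these measures and of $\nu(t)$. Since $p>1$, H\"older's inequality justifies the limit $h\downarrow0$, which is the weak form of \eqref{eq:pde}.
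\end{proof}

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We use only two properties of the scheme:
\begin{itemize}
\item $J(\nu^k)+W_k^2/(2h)\le J(\nu^{k-1})$;
\item each $\nu_i^k$ minimizes $F_\Psi+W_2^2(\cdot,\nu_i^{k-1})/(2h)$, with finite minimum, for some lower semicontinuous $\lambda$-convex $\Psi$, which may take the value $+\infty$.
\end{itemize}
The joint scheme has both properties too. The moment bound for $\nu(t)$ therefore follows from the discrete one by lower semicontinuity.

\emph{Step 1: energy and second moments.} If $\lambda>0$, then $J(\nu)\ge\frac\lambda4\int|x|^2d\nu-C$. The first property then bounds $|J(\nu^k)|$, the second moments and $\sum_kW_k^2/h$.

For general $\lambda$, put $z_k=W_2(\nu^k,\nu^0)$. Then $J(\nu^k)\ge-C(1+z_k^2)$, so $\sum_{j\le k}W_j^2/h\le C(1+z_k^2)$. For any $\epsilon>0$,
\[
z_k^2\le2\sum_{j\le k}z_jW_j\le\epsilon\sum_{j\le k}\frac{W_j^2}h+\frac h\epsilon\sum_{j\le k}z_j^2.
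\]
Taking $\epsilon$ small gives $z_k^2\le1+Ch\sum_{j\le k}z_j^2$. For small $h$, the discrete Gronwall lemma yields the same three bounds on $kh\le T+1$. This completes the proof under (B3).

\emph{Step 2: an inequality for centred moments.} Let $\Phi(r)=e^{ar^2}$ under (A) or (B1). Under (B2), let $\Phi(r)=r^{4\alpha}$ and set $a=0$. Define the truncation $\Phi_R$ by
\[
\Phi_R(0)=\Phi(0),\qquad\Phi_R'(0)=0,\qquad\Phi_R''(r)=\Phi''(\min\{r,R\}).
\]
Then $\Phi_R\uparrow\Phi$ as $R\to\infty$.

Fix a block, of dimension $m$, and an integer $N\ge2$. For $\mathbf x=(x^1,\dots,x^N)\in(\R^m)^N$, let $\bar x$ be the average of the $x^j$, and put
\[
r(\mathbf x)^2=\sum_j|x^j-\bar x|^2,\qquad U(\mathbf x)=\Phi_R(r(\mathbf x)).
\]
The function $r$ is the norm of an orthogonal projection of rank $(N-1)m$. So $U$ is convex and $C^2$, with bounded Hessian. Also $\nabla_jU=\omega\,(x^j-\bar x)$, where $\omega=\Phi_R'(r)/r$ is bounded, nonnegative and symmetric in the $x^j$.

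Let $(X^j,Y^j)$, $j\le N$, be independent optimal couplings of $\nu_i^k$ and $\nu_i^{k-1}$. Put $\zeta(x)=\E\nabla_1U(x,X^2,\dots,X^N)$. This is a $C^1$ vector field with bounded derivative. Let $\Psi_0=\Psi-\frac\lambda2|\cdot|^2$, and take $\epsilon>0$ so small that $\epsilon\omega\le1$. Jensen's inequality and exchangeability give
\begin{align*}
\E\Psi_0\big(X^1-\epsilon\zeta(X^1)\big)&\le\E\Psi_0\big((1-\epsilon\omega)X^1+\epsilon\omega\bar X\big)\\
&\le\E\Big[(1-\epsilon\omega)\Psi_0(X^1)+\frac{\epsilon\omega}N\sum_j\Psi_0(X^j)\Big]=\E\Psi_0(X^1).
\end{align*}
For small $\epsilon$ the map $\mathrm{id}-\epsilon\zeta$ is a diffeomorphism, and it changes $-H$ by $\epsilon\,\E\dv\zeta(X^1)+O(\epsilon^2)$. Use the law of $X^1-\epsilon\zeta(X^1)$ as a competitor and let $\epsilon\downarrow0$. We obtain
\[
\E[(Y^1-X^1)\cdot\zeta(X^1)]\ge h\,\E[\lambda X^1\cdot\zeta(X^1)-\dv\zeta(X^1)].
\]
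Multiply by $N$, and use independence, symmetry and the convexity of $U$. This gives
\begin{equation}\label{eq:lyap}
\E U(\mathbf Y)-\E U(\mathbf X)\ge\E[\nabla U(\mathbf X)\cdot(\mathbf Y-\mathbf X)]\ge h\,\E L_R(r(\mathbf X)),
\end{equation}
where $L_R(r)=\lambda\,\mathbf x\cdot\nabla U-\Delta U$, that is,
\[
L_R(r)=\lambda r\Phi_R'(r)-\Phi_R''(r)-\big((N-1)m-1\big)\frac{\Phi_R'(r)}r.
\]

\emph{Step 3: iteration.} The ratio $\Phi''(r)/(r\Phi'(r))$ equals $2a+r^{-2}$ or $(4\alpha-1)r^{-2}$. In both cases it decreases to $2a$. So for every $\kappa<\lambda-2a$ there is $r_0$ such that $L_R(r)\ge\kappa r\Phi_R'(r)$ whenever $r,R\ge r_0$.

If $\lambda>0$, choose $\kappa>0$ and use $r\Phi_R'\ge\Phi_R-\Phi(0)$. If $\lambda\le0$, we are in case (B2), and we use $r\Phi_R'\le4\alpha\Phi_R$. On $[0,r_0]$ all terms are bounded independently of $R\ge r_0$. Hence
\[
L_R\ge\kappa'\Phi_R-C,
\]
with constants independent of $R$, and with $\kappa'>0$ when $\lambda>0$.

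Let $M_k=\E\Phi(r(\mathbf X))$, computed with $N$ independent samples from $\nu_i^k$. Letting $R\to\infty$ in \eqref{eq:lyap} gives, for small $h$,
\[
(1+\kappa'h)M_k\le M_{k-1}+Ch.
\]
Since $r(\mathbf x)\le|\mathbf x|$, Assumption \ref{asm} gives $M_0<\infty$. Therefore $M_k\le C$ for $kh\le T+1$.

Finally,
\[
r(\mathbf x)^2\ge\Big(1-\frac1N\Big)\Big|x^1-\frac1{N-1}\sum_{j\ge2}x^j\Big|^2.
\]
By Jensen's inequality, $\E\Phi\big(\sqrt{1-1/N}\,|X^1-\E X^1|\big)\le C$. The means $\E X^1$ are bounded by Step 1. Under (B2), take $N=2$. Under (A) or (B1), take $N$ with $a(1-1/N)>pb$. In each case $\E w(X^1)^p\le C$. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

(a) The function $\Psi$ is locally Lipschitz and $\rho$ has a density. As in \cite{jko}, perturb $\rho$ by the maps $\mathrm{id}+\epsilon\zeta$ with $\zeta\in C_c^\infty(\R^m;\R^m)$. Minimality gives
\[
\nabla\rho=\rho\big((S-\mathrm{id})/h-\nabla\Psi\big)
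\]
in the sense of distributions. The right side is locally integrable. So $f=\rho e^\Psi$ belongs to $W^{1,1}_{\rm loc}(\R^m)$, and $\nabla f=f\,(S-\mathrm{id})/h$.

Write $S=\nabla\varphi$ as in (F1). Let $\Omega$ be the interior of $\{\varphi<\infty\}$, and put $u=(\varphi-\frac12|x|^2)/h$. On the convex open set $\Omega$, the function $u$ is locally Lipschitz and $fe^{-u}$ has zero gradient. After adding a constant to $\varphi$, we have $f=e^u$ a.e.\ on $\Omega$ and $f=0$ a.e.\ outside it.

Since $\varphi$ has an affine minorant, on each ball there is $\epsilon>0$ with $\min\{f,\epsilon\}=\epsilon\mathbf 1_\Omega$ a.e. Thus $\mathbf 1_\Omega\in W^{1,1}_{\rm loc}$, which forces it to be a.e.\ constant. A convex open set of full measure is $\R^m$, and (a) follows.

(b) Put $W=W_2(\rho,\sigma)$, and use the law of $(1-s)X+sY$ as a competitor. Its distance to $\sigma$ is $(1-s)W$. By (F1) and $\lambda$-convexity, after division by $s$,
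\[
\frac{2-s}{2h}W^2+\frac\lambda2(1-s)W^2+\E\frac{\log\det((1-s)\mathrm{Id}+sDS(X))}s\le\E[\Psi(Y)-\Psi(X)].
\]
As $s\downarrow0$, the quotient inside the expectation increases to $\tr DS(X)-m$. It is bounded below by $\log\det DS(X)=\log\rho(X)-\log\sigma(Y)$, which is integrable. Monotone convergence gives
\[
\Big(\frac1h+\frac\lambda2\Big)W^2+\E[\tr DS(X)-m]\le\E[\Psi(Y)-\Psi(X)].
\]
Subtracting $\E\log\det DS(X)=H(\sigma)-H(\rho)$ from both sides proves (b).

(c) Convexity of $\varphi$ gives $\varphi(Y)\ge\varphi(X)+Y\cdot(Y-X)$. In terms of $u$ this reads
\[
u(Y)-u(X)\ge\frac{|Y-X|^2}{2h}\ge0.
\]
By (a) and the Monge--Amp\`ere equation in (F1), almost surely
\[
\frac{\rho(Y)}{\sigma(Y)}=\frac{\rho(Y)}{\rho(X)}\det DS(X)\ge e^{\Psi(X)-\Psi(Y)}\det DS(X).
\]
Let $\tau_1,\dots,\tau_m>0$ be the eigenvalues of $DS(X)$. For nonnegative numbers $z_l$ we have $(1-\prod_lz_l)_+\le\sum_l(1-z_l)_+$. Hence
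\[
\Big(1-\frac{\rho(Y)}{\sigma(Y)}\Big)_+\le\sum_{l=1}^m(1-\tau_l)_++\min\{1,|\Psi(Y)-\Psi(X)|\}.
\]
Since $(1-\tau)_+^2\le2(\tau-1-\log\tau)$, the sum over $l$ has $L^2$ norm at most $\sqrt{2mB}$. Multiply by $g(Y)$ and take expectations. The left side becomes $\int g\,(\sigma-\rho)_+\,dx$, and the Cauchy--Schwarz inequality gives (c). \qed

\end{document}
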